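\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}_\pi}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

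\title{A Sharp Regularity Threshold for Langevin Dynamics\\ with Moving Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how irregularly a target distribution may move and still be tracked by Langevin diffusion. Suppose that the targets satisfy a Poincar\'e inequality with constant $C$, and that their log-densities have modulus of continuity $\omega$ in time, uniformly in space. Tracking is governed by $\sB=\sqrt C\int_0^C\omega(r)^2r^{-3/2}\,dr$. For each finite R\'enyi order and small $\sB$, we prove a tracking bound that is uniform in time, independent of dimension and smoothness, and optimal up to a logarithm. If $\sB=\infty$, targets that stay arbitrarily close to a Gaussian on the line can steer the diffusion arbitrarily close to any prescribed law. The critical H\"older exponent is therefore $1/4$. If the target is updated $m$ times per relaxation time, arbitrary fluctuations of size $\delta$ are harmless for $\delta\ll m^{-1/4}$, and this exponent is sharp; the existing R\'enyi recursion requires $\delta\ll m^{-1}$. We give extensions to reversible Markov chains and to Langevin Monte Carlo.
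\end{abstract}

\tableofcontents

\section{Introduction}

We consider the problem of maintaining a sample from a distribution $\pi_t\propto\exp(-V_t)$ on $\R^d$ that changes with time. The change may be deliberate, as in annealing and in successive Moreau smoothing. It may also be imposed, because data arrive or because the potential is recomputed inexactly. The standard method is to run the Langevin diffusion with the current potential,
\begin{equation}\label{eq:cont}
dX_t=-\nabla V_t(X_t)\,dt+\sqrt2\,dB_t .
\end{equation}
When the potential is updated in stages of length $h$, this becomes
\begin{equation}\label{eq:stage}
dX_t=-\nabla V_i(X_t)\,dt+\sqrt2\,dB_t,\qquad t\in[(i-1)h,ih),\quad i\ge1 .
\end{equation}
The question is for which motions the law of $X_t$ stays close to the current target.

Xin, Zhan and Zhang \cite{XZZ} gave R\'enyi tracking bounds for both processes under a log-Sobolev inequality (LSI), partly with the aim of allowing abrupt or irregular changes. Their bound for \eqref{eq:cont} uses the derivative $\partial_tV_t$. Their bound for \eqref{eq:stage} charges each update separately. With $m$ updates per relaxation time, each changing the potential by $\delta$, it gives a R\'enyi error of order $m^2\delta^2$. This is the right order when the updates all push in one direction. It says nothing once $\delta\gg1/m$, even if the target only fluctuates and never moves far.

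One might hope that a target which never moves far is always tracked. This is false. A wave in the potential with amplitude $\delta$, period $r$ and wavelength $\sqrt r$ carries the particle at a mean velocity of order $\delta^2/\sqrt r$. We prove that this second-order drift, summed over time scales, is the only additional obstruction, in any dimension and for any landscape. For $\delta=r^\alpha$ the drift is $r^{2\alpha-1/2}$, which explains the exponent $1/4$.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:frozen} compares \eqref{eq:stage} with the diffusion for a frozen target, using only uniform bounds on differences of potentials. Theorems~\ref{thm:stage} and~\ref{thm:cont} deduce R\'enyi tracking bounds of every finite order under a Poincar\'e inequality. They cover H\"older paths of any exponent above $1/4$, and thus targets that fluctuate like a random walk.
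\item Theorem~\ref{thm:lower} gives a lower bound for every modulus of continuity. Our integral condition is necessary, and the upper bound is optimal up to a logarithm in its first-order term. Proposition~\ref{prop:wave} shows that the threshold $m^{-1/4}$ is sharp for \eqref{eq:stage}.
\item Theorem~\ref{thm:chain} extends the upper bound to finite reversible Markov chains in continuous time. Theorem~\ref{thm:lmc} treats Langevin Monte Carlo (LMC) and unbounded differences of potentials, in total variation.
\end{itemize}

\paragraph{Related work}
The closest work is \cite{XZZ}. Other analyses of \eqref{eq:cont} differentiate a divergence along the path \cite{HS,Chehab,HZ}, or use a velocity field that transports the targets \cite{GTC,Nitanda}. These arguments need a full time derivative of the path. Narayanan and Rakhlin \cite{NR} track log-concave targets by controlling the ratio of consecutive densities. Our R\'enyi bounds need much less regularity in time, and no LSI. In exchange they measure increments in the uniform norm, whereas \cite{XZZ} allows unbounded increments. We return to that setting in Section~\ref{sec:lmc}.

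For finite chains, Saloff-Coste and Z\'u\~niga \cite[Problem~4.1]{SZ} ask when a time-dependent perturbation of a chain keeps its law comparable to the original equilibrium, with quantitative bounds on the allowed perturbation. Perturbations of constant size can destroy such stability \cite{SZ,HK}. Positive results are known for monotone environments \cite{Moumeni}. Theorem~\ref{thm:chain} gives a criterion for reversible chains in continuous time that needs no monotonicity.

Transport by a travelling wave is well known in physics as stochastic Stokes drift, or as a Brownian ratchet \cite{JL,Reimann}. Our lower bounds use this mechanism at many scales at once, through the lacunary series familiar from examples of nonvanishing area in rough path theory. Under parabolic scaling, exponent $1/4$ in time corresponds to exponent $1/2$ in space. The latter is the regularity of the potential at which area terms enter the theory of equations with distributional drift \cite{FIR,DD}. Our estimates use no quantitative regularity in space. Fractional time derivatives are a standard tool in non-autonomous maximal regularity, a different problem whose threshold is $1/2$ \cite{DZ,Fackler}. To reach all R\'enyi orders, we combine them with the forward--backward decomposition of Lyons and Zheng \cite{LZ} and with Stein's martingale inequality \cite{Stein}. To our knowledge, the threshold $1/4$ for tracking has not appeared before.

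\section{Preliminaries}

\paragraph{Constants.}
Throughout, $2\le q<\infty$ and $p=q/(q-1)$. The letters $c,K$ and the symbol $\lesssim$ refer to absolute constants. The symbols $K_q$, $1/c_q$ and $\lesssim_q$ refer to constants bounded by a fixed power of $q$.

\paragraph{Potentials and semigroups.}
Potentials are normalized so that $\pi=e^{-V}dx$ is a probability measure, and $\nabla V$ is locally Lipschitz. The Langevin diffusion is then non-explosive and reversible. Its semigroup $P_t$ has generator $\cL=\dv\nabla$, where $\dv F=\operatorname{div}F-\nabla V\cdot F$. Its Dirichlet form is $\int|\nabla f|^2d\pi$ on $H^1(\pi)$, in which $C_c^\infty$ is dense \cite{FOT}.

\paragraph{R\'enyi divergence.}
Write
\[
\cR_q(\mu\|\pi)=\frac1{q-1}\log\int\Big(\frac{d\mu}{d\pi}\Big)^qd\pi,
\qquad
D_q(\mu\|\pi)=\Big\|\frac{d\mu}{d\pi}-1\Big\|_{L^q(\pi)} .
\]
Pinsker's inequality and the inequality $\|f\|_q^2\le(\E f)^2+(q-1)\|f-\E f\|_q^2$ of \cite{RX} give
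\begin{equation}\label{eq:convert}
2\,\TV(\mu,\pi)^2\le\KL(\mu\|\pi)\le\cR_q(\mu\|\pi)\le\frac q2D_q(\mu\|\pi)^2 .
\end{equation}
Note that $\|V-V'\|_\infty$ is the larger of $\cR_\infty(\pi\|\pi')$ and $\cR_\infty(\pi'\|\pi)$. Normalizing two potentials at most doubles their uniform distance.

\paragraph{Poincar\'e inequality.}
We say that $\pi$ satisfies $\mathrm{PI}(C)$ if $\operatorname{Var}_\pi f\le C\,\E_\pi|\nabla f|^2$ for all $f\in H^1(\pi)$. An LSI with constant $C$ implies $\mathrm{PI}(C)$. Under $\mathrm{PI}(C)$, interpolation between $L^2$ and $L^\infty$ gives
\begin{equation}\label{eq:decay}
\|P_tf-\E_\pi f\|_{L^q(\pi)}\le2e^{-2t/(qC)}\|f\|_{L^q(\pi)} .
\end{equation}

\paragraph{Moduli of continuity.}
A modulus is a nonnegative, nondecreasing, subadditive function. For \eqref{eq:stage} we use a modulus $w$ on the positive integers such that
\begin{equation}\label{eq:w}
\|V_i-V_j\|_\infty\le w(|i-j|)\qquad(i\ne j).
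\end{equation}
For $m$ a power of two, set
\[
\sA_m=\sum_{1\le2^j\le m}w(2^j),\qquad
\sB_m=\sum_{1\le2^j\le m}\sqrt{m/2^j}\;w(2^j)^2 .
\]
By Cauchy--Schwarz, $w(m)\le\sA_m\lesssim\sqrt{\sB_m}$. For \eqref{eq:cont} we use a continuous modulus $\omega$ on $[0,\infty)$ with $\omega(0)=0$, and set
\[
\sA=\int_0^C\omega(r)\frac{dr}r,\qquad
\sB=\int_0^C\sqrt{C/r}\;\omega(r)^2\frac{dr}r .
\]

\section{Main Results}

We begin with a comparison that needs no functional inequality. Let $P^i_t$ be the semigroup of $V_i$.

\begin{theorem}[Comparison with a frozen target]\label{thm:frozen}
Let $m$ be a power of two, let $n\le m$, and let $V_1,\dots,V_n$ satisfy \eqref{eq:w}. If $\sB_m\le c_q$, then for every $h>0$,
\[
\big\|P_h^1P_h^2\cdots P_h^n-P^n_{nh}\big\|_{L^p(\pi_n)\to L^p(\pi_n)}\lesssim_q\sA_m+\sB_m .
\]
\end{theorem}

The proof occupies Appendices~\ref{app:linear}--\ref{app:frozen}. Its idea is as follows. Write the moving target as $(1+b)\pi$, where $\pi=\pi_n$. The backward Kolmogorov equation becomes
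\[
-(\partial_t+\cL)\phi=b\,\partial_t\phi+\dv(b\nabla\phi).
\]
We place $\nabla\phi$ in a space with $1/4$ of a time derivative. Parabolic scaling then places $\partial_t\phi$ in a space with $-1/4$ of a time derivative. Multiplication by $b$ has norm $O(\sqrt{\sB_m})$ on both spaces, so the right side is a small perturbation. For $q>2$ we measure functions along the paths of the stationary diffusion. Martingale inequalities then replace $L^p$ gradient estimates, which would require assumptions on the potential.

Adding a Poincar\'e inequality gives tracking for all times. Let $\mu_n$ be the law of $X_{nh}$ in \eqref{eq:stage}.

\begin{theorem}[Stagewise tracking]\label{thm:stage}
Let $\pi_0,\pi_1,\dots$ satisfy $\mathrm{PI}(C)$ and \eqref{eq:w}. Let $m\ge1$ be the least power of two with $mh\ge C$. If $\sB_m\le c_q$, then for all $n$,
\[
D_q(\mu_n\|\pi_n)\le6\cdot2^{-n/(4qm)}D_q(\mu_0\|\pi_0)+K_q(\sA_m+\sB_m).
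\]
In particular, if $\mu_0=\pi_0$, then $\sup_n\cR_q(\mu_n\|\pi_n)\lesssim_q(\sA_m+\sB_m)^2$.
\end{theorem}

\begin{proof}
Choose a power of two $M\in[2qm,4qm]$. Subadditivity gives $\sA_M\lesssim q\sA_m$ and $\sB_M\lesssim q^2\sB_m$. Hence there is $\varepsilon\lesssim_q\sA_m+\sB_m$ that bounds both $w(M)$ and the operator norm in Theorem~\ref{thm:frozen} for any block of at most $M$ stages. We take $c_q$ so small that $\varepsilon\le1/8$.

Put $E_n=D_q(\mu_n\|\pi_n)$. For $n\ge1$, let $k=\min(n,M)$ and $f=d\mu_{n-k}/d\pi_n$. Since $\pi_{n-k}/\pi_n\in[e^{-\varepsilon},e^{\varepsilon}]$, we have $\|f-1\|_q\le2E_{n-k}+2\varepsilon$, with norms taken under $\pi_n$. The density $d\mu_n/d\pi_n$ is the image of $f$ under the adjoint of $P_h^{n-k+1}\cdots P_h^n$. Therefore
\begin{equation}\label{eq:block}
E_n\le\|P^n_{kh}(f-1)\|_q+\varepsilon\big(1+\|f-1\|_q\big).
\end{equation}
For $n<M$ this gives $E_n\le3E_0+4\varepsilon$. For $n\ge M$, \eqref{eq:decay} bounds the first term by $\frac18\|f-1\|_q$, so $E_n\le\frac12E_{n-M}+2\varepsilon$. Iterate, and apply \eqref{eq:convert} for the last claim.
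\end{proof}

The bound survives the limit $h\to0$. Call a path $(V_t)_{t\ge0}$ \emph{$(C,\omega)$-admissible} if every $\pi_t$ satisfies $\mathrm{PI}(C)$ and $\|V_t-V_s\|_\infty\le\omega(|t-s|)$. To make \eqref{eq:cont} well posed, we also require $\nabla V_t(x)$ to be jointly continuous, and Lipschitz in $x$ uniformly on bounded time intervals. The Lipschitz constant enters no estimate. Let $\mu_t$ be the law of $X_t$.

\begin{theorem}[Continuous tracking]\label{thm:cont}
For every $(C,\omega)$-admissible path with $\sB\le c_q$,
\[
D_q(\mu_t\|\pi_t)\le6\cdot2^{-t/(8qC)}D_q(\mu_0\|\pi_0)+K_q(\sA+\sB)\qquad(t\ge0).
\]
\end{theorem}

\begin{proof}
Fix $t>0$, let $h=t/n\le C$, and use the potential $V_{ih}$ at stage $i$. Then \eqref{eq:w} holds with $w(k)=\omega(kh)$, and $C\le mh\le2C$. Subadditivity gives $\sA_m\lesssim\sA$ and $\sB_m\lesssim\sB$, so Theorem~\ref{thm:stage} proves the bound for this stagewise process. As $n\to\infty$, the process converges to \eqref{eq:cont} by Gr\"onwall's lemma. Finally, $D_q(\mu\|\pi_t)$ is the supremum of $\int\psi\,d(\mu-\pi_t)$ over $\psi\in C_c$ with $\|\psi\|_{L^p(\pi_t)}\le1$. It is therefore weakly lower semicontinuous in $\mu$.
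\end{proof}

The next theorem is a converse for every modulus. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $C$ and $\omega$, let $d=1$, and let $\gamma=N(0,C/2)$.
\begin{enumerate}[label=(\roman*)]
\item There is a smooth, time-periodic, $(C,\omega)$-admissible path such that, from every initial law,
\[
\liminf_{t\to\infty}\TV(\mu_t,\pi_t)\gtrsim\min\{1,\ \omega(C)+\sB\}.
\]
\item Suppose $\sB=\infty$. For every probability density $\nu$ and every $\varepsilon>0$, there is a smooth, time-periodic, $(C,\omega)$-admissible path such that, from every initial law,
\[
\sup_t\|\log(\pi_t/\gamma)\|_\infty\le\varepsilon
\qquad\text{and}\qquad
\limsup_{t\to\infty}\TV(\mu_t,\nu)\le\varepsilon .
\]
\end{enumerate}
In both cases the targets also satisfy an LSI with constant $C$.
\end{theorem}

\begin{remark}[The worst-case error]
Suppose $\sB\le c_q$. Split the integral $\sA$ at $r=C\omega(C)^2$ and apply Cauchy--Schwarz to the lower part. This gives $\sA\lesssim\omega(C)\log(e/\omega(C))+\sB$. Hence, with the supremum taken over admissible paths started from $\mu_0=\pi_0$,
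\[
\omega(C)+\sB\ \lesssim\ \sup\,\limsup_{t\to\infty}\sqrt{\cR_q(\mu_t\|\pi_t)}\ \lesssim_q\ \omega(C)\log\frac e{\omega(C)}+\sB .
\]
For $\omega(r)=\kappa(r/C)^\alpha$ with $1/4<\alpha\le1$, we have $\sA=\kappa/\alpha$ and $\sB=\kappa^2/(2\alpha-1/2)$. The worst-case R\'enyi error is then of exact order $\kappa^2$ as $\kappa\to0$. For $0<\alpha\le1/4$, the worst-case total variation error equals $1$ for every $\kappa>0$.
\end{remark}

\subsection{Example: Inexact potentials and streaming data}

\paragraph{Inexact potentials.}
Suppose that an ideal potential changes by at most $v$ per stage, and that each stage uses a surrogate with uniform error at most $\delta$. The errors may vary arbitrarily from stage to stage, provided they do not depend on the trajectory. No bound on their gradients is assumed. One instance is the replacement of a convex $G$-Lipschitz term by its Moreau envelopes, with any sequence of parameters in $(0,2\delta/G^2]$. Here $w(n)\lesssim vn+\delta$. If the surrogates satisfy $\mathrm{PI}(C)$, if $\mu_0=\pi_0$, and if $vm+\delta m^{1/4}\le c_q$, Theorem~\ref{thm:stage} gives
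\begin{equation}\label{eq:fourth}
\sup_n\cR_q(\mu_n\|\pi_n)\lesssim_q v^2m^2+\delta^2\log^2(2m)+\delta^4m .
\end{equation}
The recursion of \cite{XZZ} gives $(v+\delta)^2m^2$. The last term in \eqref{eq:fourth} cannot be improved.

\begin{proposition}\label{prop:wave}
Let $m\ge1$, $h=1/m$ and $0<\delta\le\min\{c,m^{-1/4}\}$. On $\R$, let
\[
V_j(x)=\tfrac12x^2+\delta\cos\big(\sqrt m\,x-\tfrac{\pi}2j\big)+\mathrm{const},\qquad\mu_0=\pi_0 .
\]
These targets have LSI constant at most $2$, and
$\liminf_n\sqrt{\KL(\mu_n\|\pi_n)}\ge c\,\delta^2\sqrt m-K\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:wave}.

\paragraph{Streaming data.}
Let $V_i=U+\sum_{j=i-k+1}^i\ell(\cdot,Z_j)+\mathrm{const}$ be the potential of a posterior on a sliding window of i.i.d.\ data. Suppose that $|\ell|\le\delta$, that the class $\{\ell(x,\cdot)\}_x$ has pseudo-dimension $D\ge1$, and that the targets satisfy $\mathrm{PI}(C)$. Up to a constant, $V_{i+n}-V_i$ is a difference of two sums of $\min(n,k)$ terms with equal means. By the uniform deviation bound for such classes and a union bound, with probability $1-\varepsilon$ condition \eqref{eq:w} holds for the first $N$ stages with
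\[
w(n)=K\bar\delta\sqrt n,\qquad\bar\delta=\delta\sqrt{D+\log(N/\varepsilon)} .
\]
Conditionally on such data and starting from $\pi_0$, Theorem~\ref{thm:stage} gives $\max_{n\le N}\cR_q(\mu_n\|\pi_n)\lesssim_q\bar\delta^2m$ whenever $\bar\delta^2m\le c_q$. This is linear in $m$, while charging the updates separately gives $\delta^2m^2$.

\subsection{Reversible Markov chains}

The argument applies equally to jump processes. On a finite set, let $k_i(x,y)$ be jump rates that are reversible with respect to $\pi_i=e^{-V_i}$, and let $c_i(x,y)=\pi_i(x)k_i(x,y)$. At stage $i$ the chain runs with rates $k_i$ for time $h$.

\begin{theorem}\label{thm:chain}
Assume \eqref{eq:w} and $c_i\le e^{w(|i-j|)}c_j$ for all $i\ne j$. Then Theorem~\ref{thm:frozen} holds for these chains. If each has spectral gap at least $1/C$, so does Theorem~\ref{thm:stage}.
\end{theorem}

The proof is in Appendix~\ref{app:chain}. For Metropolis chains with a fixed symmetric proposal, the condition on $c_i$ follows from \eqref{eq:w}. Let $\pi_*=\inf_{i,x}\pi_i(x)$ and take $q=2+\log(1/\pi_*)$, so that $\|\cdot\|_\infty\le e\|\cdot\|_{L^q(\pi_i)}$. For $h=1\le C$ and $w\equiv\delta$ we obtain, from any initial state,
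\[
\delta\le C^{-1/4}q^{-K}
\quad\Longrightarrow\quad
\frac12\le\frac{\mu_n(x)}{\pi_n(x)}\le\frac32\quad\text{for all $x$ and all }n\ge KCq^2 .
\]
This is stability of the kind sought in \cite[Problem~4.1]{SZ}, in continuous time and on an arbitrary graph.

\section{LMC with unbounded increments}\label{sec:lmc}

We now replace \eqref{eq:w} by an exponential moment condition, for a positive modulus $w$:
\begin{equation}\label{eq:orlicz}
\E_{\pi_i}\exp\big(|V_i-V_j|/w(|i-j|)\big)\le2\qquad(i\ne j).
\end{equation}
This follows from R\'enyi stability bounds of the type used in \cite{XZZ}. Indeed, suppose $u\le1$ and $\alpha=1+1/u$, and suppose both divergences of order $\alpha$ between $\pi_i$ and $\pi_j$ are at most $\alpha u^2$. Then $\E_{\pi_i}e^{|V_i-V_j|/u}\le2e^2$, so the inequality in \eqref{eq:orlicz} holds with denominator $4u$.

At stage $i$, LMC performs $h/\eta$ updates $x\leftarrow x-\eta\nabla V_i(x)+\sqrt{2\eta}\,\xi$, with independent standard Gaussian vectors $\xi$. Let $\hat\mu_n$ be its law after $n$ stages, started from $\pi_0$.

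\begin{theorem}\label{thm:lmc}
Assume \eqref{eq:orlicz}, that each $\pi_i$ satisfies $\mathrm{PI}(C)$, and that each $\nabla V_i$ is $L$-Lipschitz. Let $h\le C$, let $\eta\le1/L$ divide $h$, and let $m$ be as in Theorem~\ref{thm:stage}. For $n\ge1$ and $\varepsilon\in(0,1)$, put $\Lambda=K\log(e+nmd(1+LC)/\varepsilon)$. If $\Lambda^2\sB_m\le c$, then
\[
\TV(\hat\mu_n,\pi_n)\lesssim\Lambda\sA_m+\Lambda^2\sB_m+(1+n/m)\,L\sqrt{Cd\eta}+\varepsilon .
\]
\end{theorem}

\begin{proof}
Take $q=2$ and $M=4m$. Divide the stages into blocks of length $M$, except that the first may be shorter. Relabel the targets of one block, together with its predecessor, as $\pi_0,\dots,\pi_k$. Let $G$ be the set on which $|V_i-V_j|\le\Lambda w(j-i)$ for all $0\le i<j\le k$. Since $w(M)\le1/2$, \eqref{eq:orlicz} gives $\E_{\pi_j}(\pi_i/\pi_j)^2\le2$. The Markov and Cauchy--Schwarz inequalities yield, for all $i\le k$,
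\begin{equation}\label{eq:good}
\pi_i(G^c)\lesssim M^2e^{-\Lambda/2},\qquad
\|\nabla V_i\|_{L^8(\pi_k)}\lesssim\|\nabla V_i\|_{L^{16}(\pi_i)}\lesssim\sqrt{Ld}.
\end{equation}
The last bound is the usual integration by parts under $\pi_i$.

Take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
\[
\zeta=\prod_{i<j}\chi\Big(\frac{V_i-V_j}{\Lambda w(j-i)}\Big),\qquad
\widetilde V_i=V_k+\zeta\,(V_i-V_k)+\mathrm{const}.
\]
These potentials satisfy \eqref{eq:w} with modulus $4\Lambda w$, and $\widetilde V_k=V_k$. Since $w(M)\le Mw(1)$,
\begin{equation}\label{eq:cut}
|\nabla\widetilde V_i-\nabla V_i|\lesssim M^3\,\mathbf 1_{G^c}\max_j|\nabla V_j| .
\end{equation}

Let $\nu$ be a law with $E:=D_2(\nu\|\pi_0)\le1$, and put $\varepsilon_0=Me^{-\Lambda/4}$. Then $\nu(G^c)\lesssim\varepsilon_0$, and
\[
D_2\big(\nu(\cdot\mid G)\,\big\|\,\pi_k\big)\le2E+K(\Lambda w(M)+\varepsilon_0).
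\]
Let $\widetilde X$ be the diffusion \eqref{eq:stage} with potentials $\widetilde V_i$, started from $\nu(\cdot\mid G)$, and let $\nu^+$ be its final law. As in \eqref{eq:block},
\begin{equation}\label{eq:plus}
D_2(\nu^+\|\pi_k)\le E/2+K(\Lambda\sA_m+\Lambda^2\sB_m+\varepsilon_0)\le1 .
\end{equation}
For the first block we start with $E=0$, so \eqref{eq:plus} holds there too.

Apply Theorem~\ref{thm:frozen} to initial segments of the block, and use $L^2$ contractivity within a stage. This shows that the density of $\widetilde X_t$ relative to $\pi_k$ has $L^2$ norm $O(1)$ throughout the block. Let $t_-=\eta\lfloor t/\eta\rfloor$. By \eqref{eq:good} and \eqref{eq:cut},
\[
\E|(\nabla\widetilde V_i-\nabla V_i)(\widetilde X_t)|^2\lesssim M^8Ld\,e^{-\Lambda/8},
\qquad
\E|\widetilde X_t-\widetilde X_{t_-}|^2\lesssim\eta^2Ld+\eta d\lesssim\eta d .
\]
Girsanov's theorem bounds the relative entropy of $\widetilde X$ with respect to interpolated LMC, started from the same law, by
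\[
\frac14\sum_{i=1}^k\int_{(i-1)h}^{ih}\E|\nabla\widetilde V_i(\widetilde X_t)-\nabla V_i(\widetilde X_{t_-})|^2dt
\lesssim C\big(M^8Ld\,e^{-\Lambda/8}+L^2d\eta\big).
\]
By Pinsker's inequality and the choice of $\Lambda$, one block of LMC takes $\nu$ to within $O(L\sqrt{Cd\eta}+\varepsilon/n)$ of $\nu^+$ in total variation. Use $\nu^+$ as the next $\nu$, sum these errors over the blocks, and iterate \eqref{eq:plus}.
\end{proof}

\section{Conclusion}

Langevin diffusion needs only slightly more than a quarter of a time derivative to follow its target. The condition $\int_0\omega(r)^2r^{-3/2}dr<\infty$ marks the exact boundary between uniform tracking guarantees and complete failure. Three points remain open. For general moduli there is a logarithmic gap in the first-order term. For unbounded increments and for LMC, our bound is in total variation and depends on the horizon. For finite chains, we have proved only the upper bound, and only in continuous time.

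\appendix

\section{Technical appendices}

\subsection{A linear estimate along stationary paths}\label{app:linear}

Fix a target $\pi$. Let $(Y_t)_{t\in\R}$ be its stationary Langevin diffusion, with natural filtration $(\cF_t)$. For scalar or vector functions on $\R\times\R^d$, define
\[
\tn F=\Big\|\Big(\int_\R|F(t,Y_t)|^2dt\Big)^{1/2}\Big\|_{L^p},
\qquad
N(u)=\Big\|\operatorname*{ess\,sup}_t|u(t,Y_t)|\Big\|_{L^p}.
\]
The norm $\tn F$ is monotone in $|F|$. It is at most the norm of $F$ in $L^2:=L^2(dt\otimes\pi)$, with equality for $p=2$. By stationarity it is invariant under time translations. Hence convolution in time with a kernel $\kappa$ has norm at most $\|\kappa\|_1$. If $u$ is continuous into $L^2(\pi)$, then $\sup_t\|u(t)\|_{L^p(\pi)}\le N(u)$.

Write $\mathbb L^p=L^p(\Omega;L^2(\R))$. We use three classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item For a Hilbert-valued martingale $M$ starting at zero, the $L^p$ norms of $M_\infty$, $\sup_t|M_t|$ and $[M]_\infty^{1/2}$ are comparable up to a factor $O(q)$. These are the Doob and Burkholder--Davis--Gundy inequalities \cite{MR}.
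\item For an increasing or decreasing filtration $(\mathcal H_t)$, the map $(H_t)_t\mapsto(\E[H_t\mid\mathcal H_t])_t$ has norm $O(q)$ on $\mathbb L^p$ \cite[Chapter~IV]{Stein}.
\item $P_t$ extends to a holomorphic contraction semigroup on $L^p(\pi)$ in the sector $|\arg t|<\pi/q$ \cite[Chapter~III]{Stein}. Hence $\|\cL P_t\|_{p\to p}\lesssim q/t$.
\end{enumerate}

\paragraph{Interpolation.}
Let $T$ be a linear operator on scalar functions in $L^2$. Suppose it has norm $\lesssim_q1$ for the path norm with exponent $p_1=2q/(2q-1)$, and norm $\lesssim\varrho\le1$ on $L^2$. Then
\begin{equation}\label{eq:interp}
\tn{Tu}\lesssim_q\varrho^{1/q}\tn u .
\end{equation}
Indeed, by the Markov property, conditioning on $Y_t$ amounts to conditioning first on the future and then on the past. By (F2), the map $(H_t)_t\mapsto(\E[H_t\mid Y_t])_t$ is therefore a projection of norm $\lesssim_q1$ from $\mathbb L^{p_1}$ onto the processes of the form $u(t,Y_t)$. Compose it with $T$ and apply the Riesz--Thorin theorem. The weight of the endpoint $2$ is $1/(q-1)\ge1/q$.

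\paragraph{Forward and backward martingales.}
For a vector field $F\in L^2$, let $M^F=\sqrt2\int F(t,Y_t)\cdot dB_t$. Let $\widehat M^F$ be the corresponding integral for the time-reversed process, which has the same law as $Y$. Define $d\Gamma^F=-\frac12(dM^F+d\widehat M^F)$. For smooth compactly supported $F$ this gives the Lyons--Zheng identity
\[
d\Gamma^F_t=\dv F(t,Y_t)\,dt .
\]
To see it, note that the It\^o integrals of $F$ along the path and along its reversal add up to $-2\int\operatorname{div}F\,dt$. Consequently, if $u\in L^2(\R;H^1(\pi))$ is a weak solution of
\begin{equation}\label{eq:lin}
(a-\partial_t-\cL)u=g+\dv F,\qquad g,F\in L^2,
\end{equation}
then $Z_t=u(t,Y_t)$ has a continuous version with
\begin{equation}\label{eq:ito}
dZ_t=dM_t^{\nabla u}+\big(aZ_t-g(t,Y_t)\big)dt-d\Gamma^F_t .
\end{equation}
For smooth data this is It\^o's formula. The identity above shows that $f\mapsto\int_s^tf(r,Y_r)dr$ extends continuously from $L^2(\R;H^{-1}(\pi))$ to $L^2(\Omega)$, so the general case follows by density.

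For a scalar martingale $M$ and $\kappa\in L^2(\R)$, the function $t\mapsto\int\kappa(r-t)\,dM_r$ is the terminal value of an $L^2(\R)$-valued martingale with quadratic variation $\|\kappa\|_2^2[M]$. Thus (F1) gives
\begin{equation}\label{eq:bdg}
\Big\|\int\kappa(r-\cdot)\,dM^F_r\Big\|_{\mathbb L^p}\asymp_q\|\kappa\|_2\tn F,
\qquad
\Big\|\int\kappa(r-\cdot)\,d\Gamma^F_r\Big\|_{\mathbb L^p}\lesssim_q\|\kappa\|_2\tn F .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $u\in L^2(\R;H^1(\pi))$ solve \eqref{eq:lin} with $0<a\le1$. Assume that $a=1$, or that the Fourier transform of $u$ in time is supported in $\{1/2\le|\xi|\le2\}$. Then
\[
\tn u+\tn{\nabla u}+N(u)\lesssim_q\tn g+\tn F .
\]
\end{lemma}

\begin{proof}
Let $Su(t)=e^{-a}P_1u(t+1)$. By \eqref{eq:ito},
\[
(u-Su)(t,Y_t)=\E\Big[\int_t^{t+1}e^{-a(r-t)}\big(g(r,Y_r)\,dr+d\Gamma_r^F\big)\Bigm|\cF_t\Big].
\]
So (F2) and \eqref{eq:bdg} give $\tn{u-Su}\lesssim_q\tn g+\tn F$.

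To invert $I-S$, put $Q=(I+S)/2$. If $a=1$, let $\Pi=I$. Otherwise let $\Pi$ be a smooth Fourier multiplier in time, with values in $[0,1]$, equal to $1$ on $\{1/2\le|\xi|\le2\}$ and supported in $\{1/4\le|\xi|\le3\}$. The symbol of $S$ is $e^{-a+i\xi}P_1$, and $0\le P_1\le I$ on $L^2(\pi)$. Hence $\|Q^n\Pi\|_{L^2\to L^2}\le\varrho^n$ with $\varrho=\cos(1/8)$. Moreover,
\[
(S^nv)(t,Y_t)=e^{-an}\,\E[v(t+n,Y_{t+n})\mid\cF_t].
\]
By (F2), the powers of $S$ have norm $\lesssim_q1$ at exponent $p_1$, and so do their convex combinations $Q^n$. By \eqref{eq:interp}, $Q^n\Pi$ has norm $\lesssim_q\varrho^{n/q}$ at exponent $p$. Since $u=\frac12\sum_{n\ge0}Q^n\Pi(u-Su)$, the bound on $\tn u$ follows.

Next, integrate \eqref{eq:ito} over $[t,t+1]$ and solve for the increment of $M^{\nabla u}$. Then \eqref{eq:bdg} with $\kappa=\mathbf 1_{[0,1]}$ gives $\tn{\nabla u}\lesssim_q\tn u+\tn g+\tn F$. Finally,
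\[
|Z_t|\le\int_t^{t+1}|Z_r|\,dr+\sup_{t\le r\le t+1}|Z_r-Z_t| .
\]
Together with \eqref{eq:ito} and (F1), this gives $N(u)\lesssim_q\tn u+\tn{\nabla u}+\tn g+\tn F$.
\end{proof}

Let $I=\sum_{k\ge0}\Delta_k$ be a smooth Littlewood--Paley decomposition in time. The symbol of $\Delta_0$ is supported in $|\xi|\le2$, and that of $\Delta_k$ in $2^{k-1}\le|\xi|\le2^{k+1}$ for $k\ge1$. Fix an integer $J\ge0$, put $\theta=1/(4q)$, and define
\[
\sigma_k^+=2^{(k\wedge J)/4+(1/2-\theta)(k-J)_+},\qquad
\sigma_k^-=2^{-k/2}\sigma_k^+=2^{-(k\wedge J)/4-\theta(k-J)_+},
\]
\[
\|F\|_\pm=\Big(\sum_k(\sigma_k^\pm)^2\tn{\Delta_kF}^2\Big)^{1/2},
\qquad
[u]=\|\nabla u\|_++\|\partial_tu\|_- .
\]
These norms count $\pm1/4$ of a derivative down to the time scale $2^{-J}$, which will be the stage length. The exponents below that scale are chosen to accommodate the jumps of the potential. Note that $\|g\|_-\lesssim_q\tn g$.

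Suppose $u$ solves \eqref{eq:lin} with $a=1$. The rescaling $(t,x)\mapsto(2^kt,2^{k/2}x)$ maps Langevin diffusions to Langevin diffusions. Applying Lemma~\ref{lem:linear} to $\Delta_ku$ after this rescaling gives
\[
2^{k/2}\tn{\Delta_ku}+\tn{\Delta_k\nabla u}+N(\Delta_ku)\lesssim_q2^{-k/2}\tn{\Delta_kg}+\tn{\Delta_kF}.
\]
Also $\tn{\Delta_k\partial_tu}\lesssim2^k\tn{\Delta_ku}$ and $\sum_k(\sigma_k^+)^{-2}\lesssim1$. Summing over $k$, we obtain, uniformly in $J$,
\begin{equation}\label{eq:res}
N(u)+[u]\lesssim_q\|g\|_-+\|F\|_+ .
\end{equation}

\subsection{Multiplication by the density ratio}\label{app:mult}

\begin{lemma}\label{lem:mult}
Let $b(t,x)$ be constant in $t$ between consecutive points of $2^{-J}\mathbb Z$. Suppose that $|b|\le\delta_0$, and that $|b(t+r,x)-b(t,x)|\le\delta_k$ whenever $|r|\le2^{-k}$ and $0\le k\le J$. Put $\varepsilon^2=\sum_{k=0}^J2^{k/2}\delta_k^2$. Then, for vector fields $F$ and scalar functions $g$ in $L^2$,
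\[
\|bF\|_+\lesssim_q\varepsilon\|F\|_+,\qquad\|bg\|_-\lesssim_q\varepsilon\|g\|_- .
\]
\end{lemma}

\begin{proof}
We estimate the best constants $c_{kl}$ in $\tn{\Delta_k(b\Delta_lF)}\le c_{kl}\tn{\Delta_lF}$. Always $c_{kl}\lesssim\delta_0$, which handles the band $|k-l|\le3$. From now on let $n=k\vee l$ and $j=k\wedge l$, with $n-j>3$.

Choose a Schwartz function $\kappa$ of integral one with Fourier support in $[-1/8,1/8]$. Let $\kappa_n=2^n\kappa(2^n\cdot)$ and $b^{(n)}=b-\kappa_n*b$. Comparing frequency supports shows that
\[
\Delta_k(b\Delta_lF)=\Delta_k(b^{(n)}\Delta_lF).
\]
Since $|b(t+r)-b(t)|\le(1+2^n|r|)\delta_{n\wedge J}$, we get
\begin{equation}\label{eq:c0}
c_{kl}\lesssim\|b^{(n)}\|_\infty\lesssim\delta_{n\wedge J}.
\end{equation}

Put $\tau=2^{-(n-j\vee J)_+}$. For $n>J$ we claim the improvements
\begin{equation}\label{eq:c1}
c_{nj}\lesssim\delta_J\tau^{1/2},\qquad\text{and, for scalar functions,}\qquad c_{jn}\lesssim_q\delta_J\tau^{2\theta}.
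\end{equation}
Writing increments of $b$ as sums of jumps gives
\[
|b^{(n)}(t,x)|\lesssim\delta_J\beta(t),\qquad
\beta(t)=\sum_{s\in2^{-J}\mathbb Z}(1+2^n|t-s|)^{-2}.
\]
We have $\beta\lesssim1$, and the average of $\beta$ over any interval of length $2^{-j}$ is $O(\tau)$. Let $\varphi_j=2^j\varphi(2^j\cdot)$ for a fixed Schwartz function $\varphi$. Translation invariance, Cauchy--Schwarz, and Minkowski's inequality for $p\le2$ give
\begin{equation}\label{eq:thin}
\tn{\beta\,(\varphi_j*F)}
\le\int|\varphi_j(r)|\,\tn{\beta(\cdot+r)F}\,dr
\lesssim\sup_t\Big(\int|\varphi_j(r)|\beta(t+r)^2dr\Big)^{1/2}\tn F
\lesssim\tau^{1/2}\tn F .
\end{equation}
Choosing $\varphi$ with $\varphi_j*\Delta_jF=\Delta_jF$ proves the first bound in \eqref{eq:c1}. The case $p=2$ of \eqref{eq:thin} also shows, by taking adjoints, that $g\mapsto\Delta_j(\beta g)$ has norm $O(\tau^{1/2})$ on $L^2$. This map has norm $O(1)$ at exponent $p_1$. Applying \eqref{eq:interp} to the function $(b^{(n)}/\beta)\Delta_ng$ proves the second bound.

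Use \eqref{eq:c1} when $n>J$ and the ratio of weights below exceeds one, and use \eqref{eq:c0} otherwise. For both signs,
\[
c_{kl}\,\frac{\sigma_k^\pm}{\sigma_l^\pm}\lesssim_q\delta_{n\wedge J}\,2^{(n\wedge J-j\wedge J)/4}\,\tau^{\theta}.
\]
The part of this matrix with $j\le J$ has squared Hilbert--Schmidt norm at most
\[
K_q\sum_{j\ge0}2^{-j/2}\Big(\sum_{n\le J}2^{n/2}\delta_n^2+2^{J/2}\delta_J^2\sum_{n>J}2^{-2\theta(n-J)}\Big)\lesssim_q\varepsilon^2 .
\]
The part with $j>J$ has row and column sums $\lesssim_q\delta_J\le\varepsilon$. So the matrix has norm $\lesssim_q\varepsilon$ on $\ell^2$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frozen}}\label{app:frozen}

\paragraph{The backward equation.}
Rescale so that $h=1$, and shift time so that the stages fill $[-n,0]$. Extend the schedule to $[-2n,-n]$ by reflection, and use $V_n$ before time $-2n$. This preserves \eqref{eq:w}. Put $\pi=\pi_n$ and write the target at time $t$ as $(1+b(t))\pi$. We may assume $w(m)\le1/2$. Then $b$ vanishes outside $[-2m,-1]$, and
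\[
|b|\le2w(m),\qquad|b(t+r)-b(t)|\le2w(\lceil|r|\rceil)\quad(r\ne0).
\]

Fix $\psi\in C_c^\infty$ with $\|\psi\|_{L^p(\pi)}=1$. For $t\le0$, let $\phi(t,x)=\E[\psi(X_0)\mid X_t=x]$, let $\phi^0(t)=P_{-t}\psi$, and let $z=\phi-\phi^0$. We must bound $\|z(-n)\|_{L^p(\pi)}$. Below, $N$ refers to times $t\le0$.

All the spaces $H^1(\pi_i)$ coincide. On stage $i$ we have $\int v\,\partial_t\phi\,d\pi_i=\int\nabla v\cdot\nabla\phi\,d\pi_i$ for $v\in H^1(\pi)$. Hence
\[
-(\partial_t+\cL)\phi=\cD\phi,\qquad\cD u:=b\,\partial_tu+\dv(b\nabla u).
\]
Let $\cG f$ denote the solution of $-(\partial_t+\cL)u=f$ with $u(0)=0$. Then $z=\cG\cD\phi$.

\paragraph{Localization.}
Choose $\chi\in C_c^\infty((-2,-1/2))$ such that the functions $\chi_j(t)=\chi(2^{-j}t)$, $j\in\mathbb Z$, sum to one on $t<0$. Sums over $j$ below range over $1\le2^j\le2m$, so that $\cD u=\sum_j\cD(\chi_ju)$.

When working with $\chi_j$, we rescale time by $2^{-j}$ and space by $2^{-j/2}$, and take $J=j$. This turns $\chi_j$ into $\chi$ and leaves $N$ unchanged. Write $[\cdot]_j$ for the resulting norm. Since only the times in $(-2,0)$ matter, we may replace $b$ by its constant extension outside this interval. Lemma~\ref{lem:mult} then applies with $\delta_k=4w(2^{j-k})$, that is, with $\varepsilon_j=4\sqrt{\sB_{2^j}}$. Now $\sB_{2^j}\le(2^j/m)^{1/2}\sB_m$ for $2^j\le m$, and $\sB_{2m}\le6\sB_m$. Therefore
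\begin{equation}\label{eq:sum}
\sum_j\varepsilon_j\lesssim\sqrt{\sB_m}.
\end{equation}

The norms $[\chi_j\phi]_j$ and $[\chi_j\phi^0]_j$ are finite. Indeed, the terminal value on each stage lies in $H^1(\pi)$. The spectral theorem on each of the finitely many stages involved gives, for $u=\chi_j\phi$ or $u=\chi_j\phi^0$,
\[
\partial_tu\in L^2,\qquad\|\nabla u(\cdot+r)-\nabla u\|_{L^2}^2=O(|r|).
\]
Thus $\tn{\Delta_k\nabla u}=O(2^{-k/2})$, which suffices because $\theta>0$. We use only the finiteness, not these constants.

\paragraph{The contribution of one scale.}
For $u=\chi_j\phi$ or $u=\chi_jz$ we claim that
\begin{equation}\label{eq:one}
N(\cG\cD u)\lesssim_q\varepsilon_j[u]_j .
\end{equation}
In rescaled variables, let $v\in L^2(\R;H^1(\pi))$ solve $(1-\partial_t-\cL)v=\cD u$. It vanishes for $t\ge-1/2$, and \eqref{eq:res} and Lemma~\ref{lem:mult} give $N(v)\lesssim_q\varepsilon_j[u]_j$. We have $\cG\cD u=v+\cG v$, with
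\[
(\cG v)(t,Y_t)=\E\Big[\int_t^0v(r,Y_r)\,dr\Bigm|\cF_t\Big].
\]
Doob's inequality proves \eqref{eq:one} on $[-2,0]$. For $t\le-2$ the process $(\cG\cD u)(t,Y_t)$ is a martingale, and a second use of Doob's inequality completes the claim.

\paragraph{Closing the estimate.}
The process $\phi^0(t,Y_t)$ is a martingale with terminal value $\psi(Y_0)$. By (F1),
\begin{equation}\label{eq:free}
N(\phi^0)+\tn{\mathbf 1_{t<0}\nabla\phi^0}\lesssim_q1 .
\end{equation}
Since $z=\sum_j\cG\cD(\chi_j\phi)$, \eqref{eq:one} shows that $N(\phi)<\infty$. In rescaled variables,
\[
(1-\partial_t-\cL)(\chi\phi)=\cD(\chi\phi)+\big(\chi-(1+b)\chi'\big)\phi .
\]
The last term has path norm $\lesssim N(\phi)$. By \eqref{eq:res} and Lemma~\ref{lem:mult},
\[
[\chi_j\phi]_j\lesssim_q\varepsilon_j[\chi_j\phi]_j+N(\phi).
\]
For small $c_q$ this gives $[\chi_j\phi]_j\lesssim_qN(\phi)$. Then \eqref{eq:sum} and \eqref{eq:one} give $N(z)\lesssim_q\sqrt{\sB_m}\,N(\phi)$. Using \eqref{eq:free} and absorbing once more,
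\begin{equation}\label{eq:first}
N(\phi)+\max_j[\chi_j\phi]_j\lesssim_q1,\qquad N(z)\lesssim_q\sqrt{\sB_m}.
\end{equation}

\paragraph{The sharp bound.}
Write $z=\cG\cD\phi^0+\cG\cD z$. In rescaled variables,
\[
(1-\partial_t-\cL)(\chi z)=\cD(\chi\phi)-b\chi'\phi+(\chi-\chi')z .
\]
Hence \eqref{eq:res}, Lemma~\ref{lem:mult} and \eqref{eq:first} give $[\chi_jz]_j\lesssim_q\sqrt{\sB_m}$. By \eqref{eq:sum} and \eqref{eq:one}, $N(\cG\cD z)\lesssim_q\sB_m$.

It remains to bound the two parts of $\cG\cD\phi^0$. By (F3) and the contractivity of $P_t$,
\[
\|\cG(b\,\partial_t\phi^0)(t)\|_{L^p(\pi)}\lesssim_q\int_1^{2m}w(\lceil r\rceil)\frac{dr}r\lesssim\sA_m .
\]
For $F=b\nabla\phi^0$, \eqref{eq:ito} gives $(\cG\dv F)(t,Y_t)=\E[\Gamma_0^F-\Gamma_t^F\mid\cF_t]$. By (F1) and \eqref{eq:free}, its $L^p$ norm is $\lesssim_q\tn F\lesssim_qw(m)\le\sA_m$. Altogether $\|z(-n)\|_{L^p(\pi)}\lesssim_q\sA_m+\sB_m$. The theorem follows by density of $C_c^\infty$ in $L^p(\pi)$. \qed

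\subsection{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

Let $Y$ be the stationary chain with rates $k=k_n$. Replace vector fields by antisymmetric functions $F(t,x,y)$ on the edges, and set
\[
\nabla u(x,y)=u(y)-u(x),\qquad
\dv F(x)=\sum_yk(x,y)F(x,y),
\]
\[
\tn F=\Big\|\Big(\sum_tF(t,Y_{t-},Y_t)^2\Big)^{1/2}\Big\|_{L^p},
\]
where the last sum is over jump times. Scalar norms are unchanged. The edge norm is monotone, translation invariant, and dominated by its value at $p=2$. It satisfies \eqref{eq:thin} by the same use of Minkowski's inequality. Let
\[
M^F_t=\sum_{r\le t}F(r,Y_{r-},Y_r)-\int^t\dv F(r,Y_r)\,dr .
\]
Its quadratic variation is the sum in $\tn F$. By antisymmetry the jumps of $M^F$ and $\widehat M^F$ cancel, so again $d\Gamma^F_t=\dv F(t,Y_t)\,dt$. Thus \eqref{eq:ito}, \eqref{eq:bdg} and Lemma~\ref{lem:linear} hold.

Rescaling time by $\lambda$ divides the rates by $\lambda$, multiplies scalar path norms by $\sqrt\lambda$, and preserves edge norms. This gives \eqref{eq:res}. Lemma~\ref{lem:mult} holds as well, because \eqref{eq:interp} was applied only to scalar functions. Finally, the backward equation has
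\[
\cD u=b\,\partial_tu+\dv(b'\nabla u),\qquad b=\pi_i/\pi_n-1,\quad b'=c_i/c_n-1\quad\text{on stage }i.
\]
Here $b'$ is symmetric and obeys the same bounds as $b$. Appendix~\ref{app:frozen} and the proof of Theorem~\ref{thm:stage} now apply without further change. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By scaling we may take $C=2$, so that $\gamma=N(0,1)$. We prescribe a solution of the Fokker--Planck equation and then read off the potential that produces it.

\begin{lemma}\label{lem:ratchet}
Let $\chi\in C_c^\infty(\R)$, and let $\sigma:\R\to\{\pm1\}$ be locally constant near the support of $\chi$. There is a constant $K_\chi$ with the following property. Let $(\delta_k)_{k\ge0}$ be nonnegative and finitely supported, with
\[
\delta:=\sum_k\delta_k\le1/K_\chi,\qquad\beta:=\tfrac12\sum_k2^k\delta_k^2\le1 .
\]
Put $G(a)=\beta\int_{-\infty}^a\sigma\chi^2$ and $\nu\propto e^G\gamma$, and let $\Omega(r)=\sum_k\delta_k\min(1,4^kr)$. Then there are smooth $2\pi$-periodic potentials $V_t$, with $V_t'(x)=x$ outside a fixed compact set, and a $2\pi$-periodic solution $\nu_t$ of their Fokker--Planck equation, such that
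\[
\|V_t-V_s\|_\infty\le K_\chi\Omega(|t-s|),\qquad
\|\log(\pi_t/\gamma)\|_\infty+\|\log(\nu_t/\nu)\|_\infty\le K_\chi\delta .
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\chi$. Set
\[
\vartheta_k=2^ka-\sigma4^kt,\qquad
\xi(t,a)=\chi(a)\sum_k\delta_k2^{-k}\sin\vartheta_k,\qquad
\Phi_t(a)=a+\xi(t,a).
\]
Since $|\partial_a\xi|\le1/2$, each $\Phi_t$ is a diffeomorphism. Let $\nu_t$ be the image of $\nu$ under $\Phi_t$. Then $\nu_t(\Phi_t(a))=\nu(a)/(1+\partial_a\xi)$, which gives $|\log(\nu_t/\nu)|\lesssim\delta$.

The curve $\nu_t$ solves the continuity equation with velocity $v_t\circ\Phi_t=\partial_t\xi$. It therefore solves the Fokker--Planck equation if $(V_t+\log\nu_t)'=-v_t$. Accordingly, define $V_t$ up to normalization by
\begin{equation}\label{eq:S}
(V_t+\log\nu_t)(\Phi_t(a))=-S(t,a)+\mathrm{const},\qquad
S(t,a)=\int_{-\infty}^a\partial_t\xi\,(1+\partial_a\xi).
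\end{equation}
Here
\[
\partial_t\xi=-\sigma\chi\sum_k\delta_k2^k\cos\vartheta_k,\qquad
\partial_a\xi=\sum_l\delta_l\big(\chi\cos\vartheta_l+2^{-l}\chi'\sin\vartheta_l\big).
\]
The only nonoscillating terms in their product come from $\cos^2\vartheta_k$, and they sum to $-G'$. Write $S=-G+R$.

Call a function \emph{regular} if it is a sum $\sum_kR_k$ with
\[
|R_k|+2^{-k}|\partial_aR_k|+4^{-k}|\partial_tR_k|\lesssim\delta_k .
\]
The functions $\xi$, $a\xi$ and $\partial_a\xi$ are regular, and so is $R$. For the linear terms of $R$, this follows from one integration by parts in $a$. Each quadratic term has a coefficient at most $\delta_k\delta_l2^k$, a fixed smooth compactly supported amplitude, and phase $\vartheta_k\pm\vartheta_l$. With $n=k\vee l$, its spatial frequency is at least $2^{n-1}$ and its time frequency is at most $2\cdot4^n$. Integration by parts shows that its integral obeys the displayed bounds at index $n$, with $\delta_k\delta_l$ on the right. Summing over the smaller index proves the claim.

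In \eqref{eq:S} the two occurrences of $G$ cancel. Thus $V_t(x)=x^2/2+W_t(x)+\mathrm{const}$, where
\[
W_t(\Phi_t(a))=-a\xi-\tfrac12\xi^2+\log(1+\partial_a\xi)-R .
\]
In particular $|W_t|\lesssim\delta$. Suppose $x=\Phi_t(a)=\Phi_s(a')$ and $r=|t-s|$. Regularity gives
\[
|W_t(x)-W_s(x)|\lesssim\Omega(r)+\sum_k\delta_k\min(1,2^k|a-a'|),
\qquad
|a-a'|\lesssim\sum_l\delta_l2^{-l}\min(1,4^lr).
\]
The indices with $4^kr\ge1$ contribute at most $\Omega(r)$. For the others,
\[
2^{k-l}\min(1,4^lr)\le\min(1,4^lr)+\min(1,4^kr),
\]
so they contribute $\lesssim\delta\,\Omega(r)$. Normalizing the potentials at most doubles these bounds.
\end{proof}

For these potentials the time-$2\pi$ transition kernel has a positive continuous density and the Lyapunov function $x^2$. By Harris' ergodic theorem, $\TV(\mu_t,\nu_t)\to0$ from every initial law. By the Holley--Stroock perturbation principle, the LSI constant of $\pi_t$ is at most $e^{2K_\chi\delta}$, which is at most $2$ for small $\delta$.

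\paragraph{Choice of amplitudes.}
Replacing $\omega$ by $\min(\omega,1)$ affects neither claim, except for absolute constants. Put $\omega_k=\omega(4^{-k})$ and $a_k=2^{k/2}\omega_k$, so that $\sB\asymp\sum_{k\ge0}a_k^2$. Fix a range $k_0\le k\le k_1$. Let $I$ be the set of $k$ in this range such that $a_l\le2^{|l-k|/4}a_k$ for all $l$ in the range.

For each $l$, any maximizer $k$ of $2^{-|k-l|/4}a_k$ belongs to $I$, and satisfies $a_l\le2^{-|k-l|/4}a_k$. Hence
\begin{equation}\label{eq:keep}
\sum_{k\in I}a_k^2\gtrsim\sum_{k=k_0}^{k_1}a_k^2 .
\end{equation}
For $k<l$ in $I$, the definition gives $\omega_l\le2^{-(l-k)/4}\omega_k$ and $4^k\omega_k\le2^{-5(l-k)/4}4^l\omega_l$. Summing geometric series and using subadditivity,
\[
\sum_{k\in I}\omega_k\lesssim\omega_{k_0},\qquad
\sum_{k\in I}\omega_k\min(1,4^kr)\lesssim\max_{k\in I}\omega_k\min(1,4^kr)\le2\omega(r).
\]
Take $\delta_k=\kappa\,\omega_k\mathbf 1_I(k)$. There is $c_\chi>0$ such that Lemma~\ref{lem:ratchet} produces a $(2,\omega)$-admissible path whenever $\kappa\le c_\chi$ and $\beta=\frac12\kappa^2\sum_Ia_k^2\le1$.

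\paragraph{Proof of (ii).}
Laws proportional to $\exp(\int_{-\infty}^a\sigma\chi^2)\,\gamma(da)$ are dense among densities in total variation. To see this, approximate the density relative to $\gamma$ by a positive step function, and spread each jump of its logarithm over a separate short interval. So we may assume that $\nu$ has this form. Choose $k_0$ so large that $K_\chi\delta\le\varepsilon/2$ for all $k_1$ and all $\kappa\le c_\chi$. Since $\sB=\infty$, \eqref{eq:keep} lets us choose $k_1$ and $\kappa\le c_\chi$ with $\beta=1$. Lemma~\ref{lem:ratchet} gives both conclusions.

\paragraph{Proof of (i).}
Fix a nonzero bump $\chi$, and take $\sigma=1$ and $k_0=0$. By \eqref{eq:keep} we can arrange $\beta\asymp\min(1,\sB)$. Since $\TV(\nu,\gamma)\gtrsim\beta$,
\[
\TV(\nu_t,\pi_t)\ge c\min(1,\sB)-K\omega(1).
\]
For a second example, keep only the amplitude $\delta_0=\kappa\,\omega(1)$, with $\kappa$ a small absolute constant. Then
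\[
S(t,a)=-\delta_0\int_{-\infty}^a\chi(y)\cos(y-t)\,dy+O(\delta_0^2).
\]
The integral is a nonconstant function of $a$ for every $t$. By \eqref{eq:S} and periodicity,
\[
\TV(\nu_t,\pi_t)=\tfrac12\E_\nu\big|1-e^S/\E_\nu e^S\big|\gtrsim\delta_0
\]
uniformly in $t$. The better of the two examples proves (i), since $\omega(2)\le2\omega(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:wave}}\label{app:wave}

The LSI bound follows from the Holley--Stroock principle. Put $\lambda=\sqrt m$, $s=mt$ and $y=\lambda x$. Let $\vartheta_s=\frac\pi2\lceil s\rceil$ and $W(s,y)=\cos(y-\vartheta_s)$. The space-time generator is
\[
\mathcal A=\partial_t+\partial_x^2-(x+\delta\lambda\,\partial_yW)\,\partial_x .
\]
The function $\Xi_1=-\int_0^\infty e^{-r}\partial_yW(s+r,y)\,dr$ satisfies $(\partial_s+\partial_y^2)\Xi_1=\partial_yW$. With $\langle\cdot\rangle$ denoting the average over a period,
\[
c_0:=-\langle\partial_yW\,\partial_y\Xi_1\rangle
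=\frac12\int_0^\infty e^{-r}\langle\sin(\vartheta_{s+r}-\vartheta_s)\rangle\,dr
=\frac{(e-1)^2}{2(e^2+1)}>0 .
\]
The function $\partial_yW\,\partial_y\Xi_1+c_0$ is periodic, has mean zero, and contains only the spatial modes $0$ and $\pm2$. It therefore equals $(\partial_s+\partial_y^2)\Xi_2$ for a periodic $\Xi_2$ such that $\Xi_2$ and $\partial_y\Xi_2$ are bounded.

Let $H=x+\lambda^{-1}(\delta\,\Xi_1+\delta^2\Xi_2)$. Then $H=x+O(\delta)$ and $\partial_xH=1+O(\delta)$. Since $\delta^3\lambda\le\delta$,
\[
\mathcal AH=c_0\delta^2\lambda-H+O\big(\delta(1+|H|)\big).
\]
For small $\delta$ this gives $\mathcal A(H^2)\le-H^2+K$, so $\E H^2\lesssim1$ at all times. Consequently $\frac d{dt}\E H=c_0\delta^2\lambda-\E H+O(\delta)$, and $\E X_t=c_0\delta^2\sqrt m+O(\delta)$ for large $t$. The mean of $\pi_n$ is $O(\delta)$. The LSI implies the transport inequality $|\E_{\mu_n}x-\E_{\pi_n}x|\le2\sqrt{\KL(\mu_n\|\pi_n)}$, which completes the proof. \qed

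\end{document}
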